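# How Many Proxies Can a Factor Model Use? Minimax Estimation of Loadings with a Large and Collinear Factor Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observed proxies can sharpen the estimation of a latent factor model, but existing theory asks for far fewer proxies than observations and does not say which rate is optimal. We determine the minimax rate for the loading space in the Gaussian model, up to constants, for any number, strength and collinearity of proxies and a growing number of factors. With $N$ series, $T$ observations and $p$ strong, well-conditioned proxies, the rate is $T^{-1}+\min(N^{-2},p/T^2)$. Collinearity creates a transition at $p=T$, whose width we identify. A split-sample estimator attains the optimal rate under fourth moments and arbitrary misspecification of the proxy equation, except possibly when $p$ is comparable to $T$ and the proxies are ill-conditioned. A trace-corrected ridge estimator covers that case for Gaussian data. The first guarantee extends to serially dependent observations.

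## 1 Introduction

Factor models describe the comovement of many series through a few unobserved variables. We observe $y_1,\dots,y_T\in\mathbb R^N$ with
$$y_t=Af_t+\epsilon_t,\qquad A'A=NK^{-1}I,\tag{1}$$
where $f_t\in\mathbb R^K$ is latent and the idiosyncratic error $\epsilon_t$ has an unknown covariance of bounded norm. Principal component analysis (PCA) estimates $A$ with average squared error $O_p(T^{-1}+N^{-2})$ (Bai and Ng, 2023). The second term is a bias that a longer sample does not remove.

Observed proxies $x_t\in\mathbb R^p$ can remove it if they are correlated with the factors but not with the errors. Fan, Ke and Liao (2021) developed this idea for a fixed number of proxies. Motivated by the hundreds of candidates in the financial "factor zoo", Wan, Li, Lu and Song (2024) let $p$ grow. They write $f_t=B'x_t+u_t$ and estimate $A$ by a ridge-penalized reduced rank regression, called FMSP. For independent sub-Gaussian data with $p=O(T^{1-\eta})$, $\eta>0$, their main theorem gives, for some invertible $H$,
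$$\frac1N\|\hat A-AH\|_F^2=O_p\Big(\frac1T+\frac1{T^{2\eta}N^2}+\frac{u_2^2}{T}+\frac{u_2^4}{K^2T^{2\eta}}+\frac{u_3^2}{K}\Big).\tag{2}$$
Here $u_2$ measures the size of $u_t$, and $u_3$ its correlation with $x_t$. They leave $p\asymp T$, heavy tails and serial dependence for future theory. Their own application has $p=99$ and $T=90$.

Our aim is to find what any estimator can gain from the proxies. Let $\rho$ measure how well the proxies explain the least explained factor, and let $\kappa$ bound the condition number of their second-moment matrix. Put
$$F=(T-p)_++T/\kappa,\qquad D=|T-p|+T/\kappa .$$
We show that the minimax rate is
$$\mathcal R_*=\frac1T+\min\Big\{\frac1{N^2},\ \frac1{\rho T}+\frac{p\wedge D}{\rho^2F^2}\Big\}.\tag{3}$$
In the regime of (2), this is just $T^{-1}$, so all four remaining terms of (2) can be avoided. Formula (3) also covers $p\asymp T$ and $p\gg T$.

### 1.1 Related literature

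The closest papers are Wan et al. (2024) and Fan et al. (2021), which give upper bounds for particular estimators. The latter also treats heavy-tailed errors and weak explanatory power, for a fixed number of covariates.

The problem is related to canonical correlation analysis. For Gaussian data with more observations than variables, Cai and Zhang (2018) obtain an upper bound analogous to $(\rho T)^{-1}+p/(\rho T)^2$. Ma and Li (2020) give refined upper bounds and a lower bound for the first-order term. We restrict neither dimension relative to $T$, and our lower bound captures the cost of $p$ and $\kappa$.

Proxies act as instruments, and our estimators borrow from that literature. Sample splitting follows Angrist and Krueger (1995). The trace correction is of the type of Nagar (1959), and Hansen and Kozbur (2014) combine ridge regularization with jackknife bias removal. Our comparison of two estimators resembles the test of Hausman (1978). In instrumental regression, it is known that the concentration parameter must outgrow $\sqrt p$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The term $p/(\rho T)^2$ is the counterpart of that threshold. Verzelen and Gassiat (2018) show that an unknown design covariance is costly for dense signals when $p\gg T$. To our knowledge, the rate (3), including the transition at $p=T$, is new.

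### 1.2 Contributions

First, we improve (2) to a finite-sample risk bound that holds for every $p$, needs only fourth moments, and does not involve $u_2$ or $u_3$. We also show that FMSP itself cannot attain this bound.

Second, we prove that (3) is the Gaussian minimax rate, with no logarithmic gap. The lower bound rests on a prior that hides the signal in the least variable directions of the proxies while keeping the posterior Gaussian.

Third, we extend the fourth-moment bound to mixing time series.

Section 2 defines the estimators, Section 3 states and discusses the rates, and Section 4 treats dependence. Section 5 lists what remains open. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The matrices $X,Y,E$ have rows $x_t',y_t',\epsilon_t'$. Leading eigenvectors belong to the algebraically largest eigenvalues. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the moment bound $M$ of Assumption 1.

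## 2 Methodology

Set $U=\sqrt{K/N}\,A$ and $g_t=f_t/\sqrt K$, so that $U'U=I$ and
$$y_t=\sqrt N\,Ug_t+\epsilon_t .$$
Let $U_\perp$ be an orthonormal complement of $U$. Estimators are normalized as $\hat A=\sqrt{N/K}\,\hat U$ with $\hat U'\hat U=I$. With the metric $d(U,V)=\|UU'-VV'\|_F/\sqrt{2K}\le1$ on column spaces, the loss in (2) is
$$\mathcal L(\hat A,A):=\inf_H\frac1N\|\hat A-AH\|_F^2=\frac1K\|U_\perp'\hat U\|_F^2=d^2(\hat U,U).$$

FMSP takes the leading eigenvectors of $Y'P_\lambda Y$, where $P_\lambda=X(X'X+\lambda N^{-1}I)^{-1}X'$. When the errors are independent of the proxies, this matrix contains the bias $\operatorname{tr}(P_\lambda)\,\mathbb E\epsilon_t\epsilon_t'$, which grows with $p$. We use two matrices that avoid it.

**Split-sample matrix.** Take disjoint blocks $I_0,I_1,I_2$ of $n=\lfloor T/3\rfloor$ dates. Let
$$\hat\Sigma=\frac1n\sum_{t\in I_0}x_tx_t',\qquad \hat C_j=\frac1n\sum_{t\in I_j}x_ty_t'\quad(j=1,2).$$
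Let $c_0=c_0(M)$ be the small constant in Lemma 1. Take $\Theta$ to be the Moore–Penrose inverse of $\hat\Sigma$ if $p\le c_0T$, and $\Theta=I$ otherwise. Define
$$S_{\rm split}=\tfrac12\big(\hat C_1'\Theta\hat C_2+\hat C_2'\Theta\hat C_1\big).$$

**Trace-corrected ridge matrix.** With $\mu=D^2/F$, define
$$R=\mu(XX'+\mu I)^{-1},\qquad W=\frac{\operatorname{tr}R}{T}I-R,\qquad S_{\rm ridge}=Y'WY .$$

For either choice of $S$, the procedure has two steps.

1. Compute the $K$ leading eigenvectors $\hat U_0$ of $Y'Y$ and $\hat U_1$ of $S$.
2. Return $\hat U=\hat U_1$ if $d(\hat U_1,\hat U_0)\le16\sqrt M/N$, and $\hat U=\hat U_0$ otherwise.

Thus the proxies may move the PCA estimate only by the order of its possible bias. Call the results $\hat A_{\rm split}$ and $\hat A_{\rm ridge}$. Neither uses $\rho$, and the first does not use $\kappa$. Factors are estimated by $\hat f_t=KN^{-1}\hat A'y_t$.

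## 3 Theoretical Properties

### 3.1 Assumptions

Let $\Sigma=\mathbb Ex_tx_t'$, $\Lambda=\mathbb Ex_tg_t'$ and $\Psi=\Lambda'\Sigma^{-1}\Lambda$. Then $\Psi$ is the second-moment matrix of the best linear predictor of $g_t$ from $x_t$. Fix $M\ge200$. The quantities $N,T,p,K$, $\rho\in(0,1]$ and $\kappa\ge1$ may vary freely, subject to the following.

**Assumption 1 (Moments).** For all vectors $v$ of the appropriate dimension,
$$\mathbb E(v'x_t)^4\le M(v'\Sigma v)^2,\qquad \mathbb E(v'g_t)^4\le M\|v\|^4,\qquad \mathbb E(v'\epsilon_t)^4\le M\|v\|^4 .$$

**Assumption 2 (Signal strengths and dimensions).**

(i) $\mathbb Eg_tg_t'\succeq I$.

(ii) $\Psi\succeq\rho I$ and $I\preceq\Sigma\preceq\kappa I$.

(iii) $K<N$, $K\le p$ and $K\le c_0T$.

The two lower bounds by $I$ fix the units of $y_t$ and $x_t$. We assume no form for $\mathbb E(f_t\mid x_t)$ and no upper bound on $p$.

**Assumption 3 (Dependence).**

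(i) $\mathbb Ex_t\epsilon_t'=0$ and $\mathbb Eg_t\epsilon_t'=0$.

(ii) The vectors $(x_t,g_t,\epsilon_t)$ are independent and identically distributed.

Let $\mathcal G$ be the class of models satisfying Assumptions 1–3 in which $(x_t,g_t,\epsilon_t)$ is centered and jointly Gaussian.

**Remark 1.** After a change of units, the assumptions of Wan et al. (2024) imply ours for large $T$, with one exception discussed next. They also keep $\rho$ bounded away from zero. Indeed, in their notation $K\Psi\succeq(m_4K-2u_3)I$, with $m_4>0$ fixed and $u_3=o(\sqrt K)$.

The exception is the first inequality in Assumption 1, since they state only $\|x_t\|_{\psi_2}=O(\sqrt p)$. However, the proof of their Lemma 3(i) treats $\|x_t\|_{\psi_2}^2\|(X'X+\lambda N^{-1}I)^{-1}\|$ as $O_p(T^{-1})$. This forces $\|x_t\|_{\psi_2}^2=O(\sigma_{\min}(\Sigma))$, which implies our inequality. Proposition 1(ii) shows that (2) does need some such condition.

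### 3.2 Rates of convergence

**Theorem 1 (Loadings).** *Let Assumptions 1–3 hold. Put $\gamma=\rho$ if $p\le c_0T$, and $\gamma=\rho/\kappa$ otherwise. Then*
$$\mathbb E\,\mathcal L(\hat A_{\rm split},A)\lesssim\frac1T+\min\Big\{\frac1{N^2},\ \frac1{\gamma T}+\frac p{\gamma^2T^2}\Big\}.\tag{4}$$

The right side of (4) has the order of $\mathcal R_*$ in three cases:

- If $p\le c_0T$, then $F\asymp T$ and $p\wedge D=p$.
- If $p\ge2T$, then $F=T/\kappa$ and $p\wedge D\asymp p$.
- If $\kappa$ is at most an absolute constant, then $F\asymp T$ and $p\wedge D\asymp p$ for every $p$.

The ridge estimator covers the remaining range.

**Theorem 2 (Loadings when $p$ is comparable to $T$).** *If $c_0T<p<2T$, then*
$$\sup_{\mathcal G}\mathbb E\,\mathcal L(\hat A_{\rm ridge},A)\lesssim\mathcal R_* .$$

**Theorem 3 (Minimax rate).** *Suppose $N\ge2K$. There is an absolute constant $c>0$ such that every estimator $\hat A$ satisfies*
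$$\sup_{\mathcal G}\mathbb P\{\mathcal L(\hat A,A)\ge c\,\mathcal R_*\}\ge3/10 .$$
*Consequently, for all $p\ge K$, $\rho\in(0,1]$ and $\kappa\ge1$,*
$$\inf_{\hat A}\sup_{\mathcal G}\mathbb E\,\mathcal L(\hat A,A)\asymp\mathcal R_* .$$

In the three cases listed above, $\mathcal R_*$ is therefore also the minimax rate over all models satisfying Assumptions 1–3.

**Corollary 1 (Factors).** *Let Assumptions 1–3 hold, with $\|\epsilon_t\|_{\psi_2}=O(1)$ and $K=o(N\wedge T)$. For either estimator, with probability tending to one, $H=(\hat U'U)^{-1}$ exists and $N^{-1}\|\hat A-AH\|_F^2\le2\mathcal L(\hat A,A)$. Moreover,*
$$\frac1{KT}\sum_{t=1}^T\|\hat f_t-H^{-1}f_t\|^2=O_p\Big(\frac KN+\frac K{T^2}\Big).$$

For bounded $K$, this is Theorem 2 of Wan et al. (2024) without its four proxy-related terms. It agrees with the PCA rate of Bai and Ng (2023).

### 3.3 Discussions on the convergence rates

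Suppose first that $\rho\asymp\kappa\asymp1$. Then
$$\mathcal R_*\asymp T^{-1}+\min(N^{-2},p/T^2).$$
The rate $T^{-1}$, which one would get from observing the factors, is attainable exactly when $p=O(T)$ or $T=O(N^2)$. For fixed $N$, uniform consistency is possible exactly when $p=o(T^2)$.

For $\rho\asymp1$ and general $\kappa$, the second entry of the minimum in (3) has the following order.

| Number of proxies | Order |
|---|---|
| $p\le T-T/\kappa$ | $1/(T-p)$ |
| $T-T/\kappa\le p\le T+T/\kappa$ | $\kappa/T$ |
| $p\ge T+T/\kappa$ | $\kappa^2(p-T)/T^2$ |

So collinearity is free until $p$ comes within $T/\kappa$ of $T$. If it is unrestricted and $N$ is fixed, uniform consistency is possible exactly when $T-p\to+\infty$.

The next result shows that a sharper analysis of FMSP could not have given Theorem 1.

**Proposition 1 (Limits of FMSP).** *Let $K=1$, $T\to\infty$ and $\lambda=O(N)$, which includes the penalty used for (2).*

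*(i) If $p\le T/2$ and $p/(N\sqrt T)\to\infty$, there are models in $\mathcal G$ with $\rho=\kappa=1$ and $u_t=0$ in which the loss of FMSP exceeds $cp^2/(NT)^2$ with probability tending to one.*

*(ii) There are models satisfying Assumptions 1–3 of Wan et al. (2024), as stated in the arXiv version, in which FMSP is inconsistent.*

For example, with fixed $N$ and $p=T^{0.9}$, FMSP can have loss of order $T^{-0.2}$, while (4) gives $T^{-1}$.

## 4 Extension to Serially Dependent Data

Let $w_t=(x_t,g_t,\epsilon_t)$ be strictly stationary, with absolute regularity coefficients $\beta(k)$. Let $\operatorname{mc}(k)$ be the maximal correlation between square-integrable functions of $w_0$ and of $w_k$.

**Assumption 4 (Mixing).** We have $\sum_{k\ge1}\operatorname{mc}(k)\le M$. For some integer $\ell\ge1$, $\beta(\ell)\le T^{-2}$ and $\ell(K+20\log T)\le c_0T$.

Form five consecutive blocks of length $n=\ell\lfloor T/(5\ell)\rfloor$, and use the first, third and fifth as $I_0,I_1,I_2$. Take $\Theta$ to be the Moore–Penrose inverse of $\hat\Sigma$ if $p\ell\le c_0T$, and $\Theta=I$ otherwise.

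**Theorem 4 (Dependent data).** *Replace Assumption 3(ii) by Assumption 4. Then the modified estimator satisfies (4), with $\gamma=\rho$ if $p\ell\le c_0T$ and $\gamma=\rho/\kappa$ otherwise.*

Under geometric mixing, $\ell$ is of order $\log T$. With $\rho\asymp1$, the rate $T^{-1}$ then holds for every $p=o(T/\log T)$, whatever the collinearity.

## 5 Discussion

We have found the best possible accuracy of loading estimation as a function of the number, strength and collinearity of the proxies. Several questions remain.

First, when $c_0T<p<2T$ and $\kappa\to\infty$, our bounds match only for Gaussian data. The estimator used there also depends on $\kappa$ and on the units of $x_t$.

Second, the lower bound allows any error covariance of bounded norm and any direction for the proxy signal. Structural assumptions, such as diagonal errors or sparse proxy coefficients, may permit faster rates.

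Third, we allow weak proxies but keep the factors strong. The thresholds in Section 2 were chosen for the proofs, and we have not studied their practical calibration.

## Appendix A. Proof of Proposition 1

For any matrix $X$, vector $z$ and $\mu>0$, ridge regression gives
$$\mu z'(XX'+\mu I)^{-1}z=\min_b\{\|z-Xb\|^2+\mu\|b\|^2\},\tag{5}$$
with minimizer $X'(XX'+\mu I)^{-1}z$. In particular, $z=Xb$ implies $0\le z'(I-P_\lambda)z\le(\lambda/N)\|b\|^2$.

(i) Let $e_1,e_2$ be coordinate vectors. Take $x_t\sim\mathcal N(0,I)$, $f_t=x_{t1}$ and $U=e_1$. Independently, let $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$ with $\Sigma_\epsilon=I+(e_1e_2'+e_2e_1')/2$. With $f=(f_1,\dots,f_T)'$,
$$\bar S:=\mathbb E(Y'P_\lambda Y\mid X)=N(f'P_\lambda f)e_1e_1'+\operatorname{tr}(P_\lambda)\Sigma_\epsilon .$$
By (5), $f'P_\lambda f=T(1+o_p(1))$. Also $\operatorname{tr}P_\lambda=p(1+o_p(1))$, because $\sigma_{\min}(X'X)\ge cT$ with probability tending to one.

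The leading eigenvector of $\bar S$ makes an angle $\alpha$ with $e_1$, where $\tan2\alpha=\operatorname{tr}(P_\lambda)/(Nf'P_\lambda f)$. Its eigengap is at least $Nf'P_\lambda f$. Moreover,
$$\mathbb E(\|Y'P_\lambda Y-\bar S\|_F^2\mid X)\lesssim N^2(\|f\|^2+p).$$
By the Davis–Kahan theorem, the FMSP direction is within $O_p(T^{-1/2})=o_p(p/(NT))$ of that eigenvector. This proves (i).

(ii) Let $N=2$, $A=(\sqrt2,0)'$, $p=\lfloor T^{3/4}\rfloor$ and $q=p^{-1/2}$. Take independent $f_t,v_t\sim\mathcal N(0,1)$, $\xi_t\sim\mathcal N(0,I_{p-2})$ and $\iota_t\sim\text{Bernoulli}(q)$. Put
$$\epsilon_t=(v_t,v_t)',\qquad x_t=\big(f_t,\ (1-\iota_t/q)v_t,\ q^{-1/2}\iota_t\xi_t'\big)' .$$
Then $u_t=0$, $\mathbb Ex_t\epsilon_t'=0$, $\Sigma\succeq I$ and $\|x_t\|_{\psi_2}=O(\sqrt p)$. The stated assumptions therefore hold with $\eta=1/4$.

About $qT=o(p)$ dates have $\iota_t=1$. With probability tending to one, the vectors $\xi_t$ at these dates form a matrix of full row rank with smallest singular value at least $\sqrt p/2$. Hence the vector $(\iota_tv_t/q)_{t\le T}$ is a combination of the last $p-2$ columns of $X$, with squared coefficient norm $O_p(T/p)$.

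It follows that each column of $Y$ equals $Xb$ for some $b$ with $\|b\|^2=o_p(T)$. By (5),
$$\frac{Y'P_\lambda Y}T=\frac{Y'Y}T+o_p(1)\ \xrightarrow{p}\ \begin{pmatrix}3&1\\1&1\end{pmatrix}.$$
The leading eigenvector of this limit is not proportional to $A$. ∎

## Appendix B. Proof of Theorems

### B.1 Some technical results

Lemma 1 collects published results. Lemmas 2–6 are proved in Appendix C.

**Lemma 1.**

*(i) (Oliveira, 2016; Theorem 3.1 of the arXiv version.) There is $c_0=c_0(M)\in(0,1/10)$ with the following property. Let $w_1,\dots,w_n\in\mathbb R^q$ be i.i.d., with $\mathbb E(v'w_1)^4\le M\{\mathbb E(v'w_1)^2\}^2$ for all $v$, and let $q\le10c_0n$. Then $n^{-1}\sum_iw_iw_i'\succeq\frac12\mathbb Ew_1w_1'$ with probability at least $1-2e^{-c_0n}$.*

*(ii) (Szarek, 1991; Wei, 2017, Theorem 1.6.) For $1\le l\le m$, the $l$-th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $Cl/\sqrt m$ with probability at least $1-e^{-cl}$.*

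*(iii) (Tsybakov, 2009, Theorem 2.5.) Let $m\ge2$, and let the laws $P_0,\dots,P_m$ have parameters at mutual distance at least $2s$. Suppose $\mathrm{KL}(P_j,P_0)\le(\log m)/100$ for all $j$. Then any estimator has, under some $P_j$, error at least $s$ with probability at least $2/5$.*

**Lemma 2.** *Under Assumptions 1–3, for any $\hat U_1$, the output of Step 2 satisfies*
$$\mathbb Ed^2(\hat U,U)\lesssim T^{-1}+\mathbb E\{d^2(\hat U_1,U)\wedge N^{-2}\}.$$

**Lemma 3.** *Let $S=UJU'+\mathcal E$ be symmetric, with $J\succeq sI$ and $s>0$. Define*
$$\xi_1=\|J^{-1/2}U'\mathcal EUJ^{-1/2}\|_F,\quad \xi_2=s^{-1/2}\|U_\perp'\mathcal EUJ^{-1/2}\|_F,\quad \xi_3=s^{-1}\|U_\perp'\mathcal EU_\perp\|_F .$$
*Then the $K$ leading eigenvectors $\hat U_1$ of $S$ satisfy*
$$d^2(\hat U_1,U)\wedge N^{-2}\lesssim\xi_2^2/K+(\xi_1^2+\xi_3^2)/N^2 .$$

**Lemma 4.** *In $\mathcal G$, if $p<2T$ and $D\ge1$, then $\mathbb P(\operatorname{tr}R<cD)\le e^{-cD}$.*

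For $\Delta\in\mathbb R^{(N-K)\times K}$, put $L_\Delta=(I,\Delta')'$ and $U_\Delta=L_\Delta(L_\Delta'L_\Delta)^{-1/2}$.

**Lemma 5.** *Let $N\ge2K$ and $0<\delta_0\le1$. Suppose the laws $\{P_\Delta:\|\Delta\|\le\delta_0\}$ satisfy $\mathrm{KL}(P_\Delta,P_0)\le\mathcal I\,N\|\Delta\|_F^2$. Then, for an absolute constant $c>0$ and any estimator $\hat U$, there is a $\Delta$ with*
$$P_\Delta\{d^2(\hat U,U_\Delta)\ge c(\delta_0^2\wedge\mathcal I^{-1})\}\ge2/5 .$$

**Lemma 6.** *Let $K<T$, $a\ge0$ and $\nu:=p-Ta/(1+a)\ge C_1K^2$, where $C_1=1000$. Draw $V\in\mathbb R^{p\times K}$ from the density proportional to*
$$\det(I+aV'V)^{-T/2}\exp(-\nu\|V\|_F^2/2).$$
*Given $V$, let the $T$ rows of $X$ be independent $\mathcal N(0,(I+aVV')^{-1})$, and put $Z=\sqrt{1+a}\,XV$.*

*(i) With probability at least $9/10$, $\|V'V-I\|\le1/2$. On that event, the covariance $\Phi$ of a row of $Z$ given $V$ satisfies $\|\Phi-I\|\le1/2$.*

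*(ii) Given $X$, the columns of $Z$ are independent $\mathcal N(0,Q)$ for a matrix $Q=Q(X)$ with*
$$\mathbb E\|Q-I\|_F^2\le\frac{24T^2}{(1+a)^2\nu}.$$

For a unit vector $v\in\mathbb R^N$, write $\tau_v^2=1+N\|U'v\|^2$. Assumption 1 gives $\{\mathbb E(v'y_t)^4\}^{1/2}\lesssim\tau_v^2$.

### B.2 Proof of Theorem 1

Put $\psi=(\gamma T)^{-1}+p/(\gamma T)^2$. By Lemma 2, it suffices to prove
$$\mathbb E\{d^2(\hat U_1,U)\wedge N^{-2}\}\lesssim\psi.\tag{6}$$

**Part 1: the weight matrix.** If $p>c_0T$, replace $\Theta=I$ by $I/\kappa$, which leaves $\hat U_1$ unchanged. Let $\tilde\Theta=\Sigma^{1/2}\Theta\Sigma^{1/2}$, and consider the event
$$\mathcal A=\{\tilde\Theta\preceq2I,\ \ \Lambda'\Theta\Lambda\succeq\gamma I/2\}.$$
If $p>c_0T$, this event is certain, because $\Sigma\preceq\kappa I$ and $\Lambda'\Lambda\succeq\Psi$.

If $p\le c_0T$, let $\tilde\Sigma=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $O=\Sigma^{-1/2}\Lambda\Psi^{-1/2}$, so that $O'O=I$. By Lemma 1(i), $\tilde\Sigma\succeq I/2$ except with probability $2e^{-c_0n}$. Since $\mathbb E\|O'\tilde\Sigma O-I\|_F^2\le MK^2/n$, we have $O'\tilde\Sigma O\preceq2I$ except with probability $MK^2/n$. When both hold, $\tilde\Theta=\tilde\Sigma^{-1}\preceq2I$ and
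$$\Lambda'\Theta\Lambda=\Psi^{1/2}O'\tilde\Sigma^{-1}O\Psi^{1/2}\succeq\Psi^{1/2}(O'\tilde\Sigma O)^{-1}\Psi^{1/2}\succeq\rho I/2 .$$
Thus $\mathbb P(\mathcal A^c)\lesssim K^2/T$. The contribution of $\mathcal A^c$ to (6) is at most $CK^2/(N^2T)\lesssim\psi$.

**Part 2: the fluctuations.** Condition on block $I_0$ and suppose $\mathcal A$ holds. Since $\mathbb E\hat C_j=\sqrt N\Lambda U'$, the mean of $S_{\rm split}$ is $\bar S=UJU'$, where
$$J=N\Lambda'\Theta\Lambda\succeq sI,\qquad s=N\gamma/2 .$$
Let $\mathcal E=S_{\rm split}-\bar S$.

For unit $v$, write $\Sigma^{-1/2}\hat C_jv=m_v+\zeta_{jv}$, where $m_v$ is the mean. Cauchy–Schwarz and Assumption 1 give $\operatorname{cov}(\zeta_{jv})\preceq C\tau_v^2T^{-1}I$. Also $\|\tilde\Theta m_v\|^2\le2m_v'\tilde\Theta m_v=2v'\bar Sv$ and $\|\tilde\Theta\|_F^2\le4p$. For unit $v,w$,
$$v'(\hat C_1'\Theta\hat C_2-\bar S)w=\zeta_{1v}'\tilde\Theta m_w+m_v'\tilde\Theta\zeta_{2w}+\zeta_{1v}'\tilde\Theta\zeta_{2w}.$$
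The two blocks are independent, so
$$\mathbb E(v'\mathcal Ew)^2\lesssim\frac{\tau_v^2\,w'\bar Sw+\tau_w^2\,v'\bar Sv}{T}+\frac{\tau_v^2\tau_w^2\,p}{T^2}.\tag{7}$$

**Part 3: summation.** Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $\bar S$, where the first $K$ have eigenvalues $s_1,\dots,s_K\ge s$. Set $s_j=s$ for $j>K$. Then $\tau_j^2:=\tau_{v_j}^2$ equals $N+1$ for $j\le K$ and $1$ otherwise, and $v_j'\bar Sv_j/s_j\le\tau_j^2/N$. By (7),
$$\frac{\mathbb E(v_j'\mathcal Ev_k)^2}{s_js_k}\lesssim\frac{\tau_j^2\tau_k^2}{N^2}\,\psi .$$
Summing over the three blocks of indices gives $\mathbb E\xi_1^2\lesssim K^2\psi$, $\mathbb E\xi_2^2\lesssim K\psi$ and $\mathbb E\xi_3^2\lesssim\psi$. Lemma 3 and $K<N$ yield (6). ∎

### B.3 Proof of Theorem 2

Here $D\le2T\lesssim p$, so $D\asymp p\wedge D$. By Lemma 2, it suffices to prove
$$\mathbb E\{d^2(\hat U_1,U)\wedge N^{-2}\}\lesssim D/(\rho F)^2.\tag{8}$$
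Since $F\le D$, this is trivial if $D<1$. Assume $D\ge1$.

**Part 1: decomposition.** Let $B_0=\Sigma^{-1}\Lambda\Psi^{-1/2}$ and $Z=XB_0$. Since $B_0'\Sigma B_0=I$, the matrix $Z$ is standard Gaussian and $\|B_0\|\le1$. Joint normality gives
$$Y=\sqrt N\,Z\Psi^{1/2}U'+\tilde E,$$
where $\tilde E$ has i.i.d. centered Gaussian rows and is independent of $X$.

Let $\Pi$ project onto the orthogonal complement of the columns of $\Lambda$, and put $X_1=X\Pi$. Since $\Pi\Sigma B_0=0$, the matrices $X_1$ and $Z$ are independent. Define
$$R_1=\mu(X_1X_1'+\mu I)^{-1},\quad r=\operatorname{tr}R,\quad r_1=\operatorname{tr}R_1,\quad\theta=\frac{r_1}{r_1+\mu},\quad n_1=\theta^2r_1 .$$
The matrix $XX'-X_1X_1'$ is positive semidefinite of rank at most $K$. Hence $R\preceq R_1\preceq I$ and $r\le r_1\le r+K$. Write $\mathbb E_1$ and $\mathbb P_1$ for conditioning on $X_1$.

**Part 2: the signal.** Fix a unit $h\in\mathbb R^K$ and let $z=Zh$. The minimizer in (5) for the design $X_1$ is $b_1=\mu^{-1}X_1'R_1z$, and $Xb_1=X_1b_1$. Inserting $b=\theta B_0h+(1-\theta)b_1$ in (5) gives
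$$z'Rz\le(1-\theta)^2z'R_1z+\mu\theta^2+2\theta(1-\theta)\,h'B_0'X_1'R_1Zh .$$
Since $(1-\theta)^2r_1+\mu\theta^2=(1-\theta)r_1$, we obtain $Z'WZ\succeq(\theta r_1-K-\zeta)I$, where
$$\zeta=r_1\|Z'Z/T-I\|+\|Z'R_1Z-r_1I\|+2\theta\|B_0'X_1'R_1Z\| .$$
Bound each norm by the Frobenius norm. Using $\|R_1X_1\|^2\le\mu/4$ and $\theta\mu\le r_1$,
$$\mathbb E_1\zeta^2\lesssim K^2\big(r_1^2/T+\operatorname{tr}R_1^2+\theta^2\mu\big)\lesssim K^2r_1 .$$
Therefore the event $\mathcal B=\{Z'WZ\succeq\theta r_1I/2\}$ satisfies
$$\mathbb P_1(\mathcal B^c)\lesssim K^2/n_1.\tag{9}$$
For $r_1\ge1$ this is Markov's inequality applied to $(K+\zeta)^2$. For $r_1<1$ it is trivial.

**Part 3: the noise.** Put $J=N\Psi^{1/2}Z'WZ\Psi^{1/2}$ and $\mathcal E=S_{\rm ridge}-UJU'$. With $m_v=\sqrt NZ\Psi^{1/2}U'v$,
$$v'\mathcal Ew=m_v'W\tilde Ew+m_w'W\tilde Ev+v'\tilde E'W\tilde Ew .$$
For unit $v$, the entries of $m_v$ and of $\tilde Ev$ have variance at most $C\tau_v^2$. Because $\operatorname{tr}W=0$, the last term has mean zero given $X$. Its conditional variance is at most $C\tau_v^2\tau_w^2\|W\|_F^2$, and $\|W\|_F^2\le\operatorname{tr}R^2\le r_1$. Also,
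$$\mathbb E_1\|Wm_v\|^2\le2(r_1/T)^2\,\mathbb E_1\|m_v\|^2+2\,\mathbb E_1m_v'R_1m_v\lesssim\tau_v^2r_1 .$$
Hence $\mathbb E_1(v'\mathcal Ew)^2\lesssim\tau_v^2\tau_w^2r_1$ for unit $v,w$.

On $\mathcal B$ we have $J\succeq sI$ with $s=N\rho\theta r_1/2$. Each $\xi_i$ in Lemma 3 is then at most $s^{-1}$ times the Frobenius norm of the corresponding block of $\mathcal E$. The three squared block norms have conditional means at most $CK^2N^2r_1$, $CKN^2r_1$ and $CN^2r_1$. Together with (9), this gives
$$\mathbb E_1\{d^2(\hat U_1,U)\wedge N^{-2}\}\lesssim1/(\rho^2n_1).$$

Finally, $n_1=r_1^3/(r_1+\mu)^2$ increases with $r_1$, and $\mu\ge D$. Thus $r_1\ge cD$ implies $n_1\gtrsim D^3/\mu^2=F^2/D$. By Lemma 4, the event $r_1<cD$ has probability at most $e^{-cD}\lesssim1/D\le D/F^2$. This proves (8). ∎

### B.4 Proof of Theorem 3

We use models of the form
$$y_t=\sqrt NL_\Delta h_t+\epsilon_t,\qquad h_t=\sqrt{2\rho}\,z_t+u_t,\qquad\|\Delta\|\le1 .$$
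Here $x_t$, $u_t\sim\mathcal N(0,I)$ and $\epsilon_t$ are independent centered Gaussian vectors, and $z_t$ is a linear function of $x_t$. Suppose that
$$\|\operatorname{cov}(z_t)-I\|\le\tfrac12,\qquad\operatorname{cov}(\epsilon_t)\preceq\tfrac32I,\qquad I\preceq\Sigma\preceq\kappa I .$$
Set $U=U_\Delta$ and $g_t=(L_\Delta'L_\Delta)^{1/2}h_t$. Then $I\preceq\mathbb Eg_tg_t'\preceq8I$ and $\Psi\succeq\rho I$. Since $M\ge200>3\cdot8^2$, the model belongs to $\mathcal G$.

For $\bar\omega\in[1,3]$ and $\|\Delta\|\le1/(12N)$, define
$$\Sigma_\epsilon(\Delta,\bar\omega)=I+N\bar\omega(L_0L_0'-L_\Delta L_\Delta').$$
Since $\|L_\Delta L_\Delta'-L_0L_0'\|\le2\|\Delta\|$, its eigenvalues lie in $[1/2,3/2]$. This error covariance offsets the effect of $\Delta$ on the covariance of $y_t$.

**Part 1: the term $1/T$.** Take $\Sigma=I$ and $\operatorname{cov}(\epsilon_t)=I$, and let $z_t$ consist of the first $K$ coordinates of $x_t$. Revealing $h_t$ can only increase the divergence, so $\mathrm{KL}(P_\Delta,P_0)\le\frac32TN\|\Delta\|_F^2$. Lemma 5 with $\delta_0=1$ gives the lower bound $c/T$.

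**Part 2: weak proxies.** Keep these proxies and use $\Sigma_\epsilon(\Delta,1)$. Then
$$y_t\mid x_t\sim\mathcal N\big(\sqrt{2\rho N}L_\Delta z_t,\ I+NL_0L_0'\big),$$
so $\mathrm{KL}(P_\Delta,P_0)=\rho TN\|\Delta\|_F^2$. Lemma 5 with $\delta_0=1/(12N)$ gives the lower bound
$$c\{N^{-2}\wedge(\rho T)^{-1}\}.\tag{10}$$

**Part 3: many collinear proxies.** We prove the lower bound
$$c\Big\{\frac1{N^2}\wedge\frac{p\wedge D}{\rho^2F^2}\Big\}.\tag{11}$$
Suppose first that $p<C_1K^2$. If $\rho T\le2C_1K^2$, then (10) is already of order $N^{-2}$. Otherwise $T\ge\rho T>2p$, so $F\ge T/2$ and $p/(\rho F)^2\le2/(\rho T)$. In both cases (10) implies (11).

Now let $p\ge C_1K^2$. Define $a\ge0$ by
$$\frac T{1+a}=b:=T\wedge(2F+C_1K^2),$$
so that $\nu=p-T+b$. If $b=T$, then $a=0$ and $\nu=p$. If $b<T$, then $1+a\le\kappa/2$ and $\nu\ge D+C_1K^2$. In both cases,
$$1+\tfrac32a\le\kappa,\qquad\nu\ge\max(p\wedge D,\,C_1K^2),\qquad\frac{b^2}\nu\lesssim\frac{F^2}{p\wedge D}+K^2.\tag{12}$$

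Generate $(V,X,Z)$ as in Lemma 6. Let $z_t'$ be the rows of $Z$, and let the observed proxy matrix be $\sqrt\kappa X$. Use $\Sigma_\epsilon(\Delta,\bar\omega)$ with $\bar\omega=1+2\rho$. By Lemma 6(i) and (12), the model given $V$ belongs to $\mathcal G$ with prior probability at least $9/10$. Let $P_\Delta$ be the law of the data after integrating out $V$.

The law of $X$ does not depend on $\Delta$. Given $X$, the matrix with rows $h_t'$ has independent $\mathcal N(0,I+2\rho Q)$ columns. Let $\omega_1,\dots,\omega_T\ge1$ be the eigenvalues of $I+2\rho Q$, and rotate the rows of $Y$ by its eigenvectors. The rotated rows are conditionally independent centered Gaussian vectors. Row $i$ has covariance
$$N\omega_iL_\Delta L_\Delta'+\Sigma_\epsilon(\Delta,\bar\omega)=\begin{pmatrix}(1+N\omega_i)I&\vartheta_i\Delta'\\ \vartheta_i\Delta&I+\vartheta_i\Delta\Delta'\end{pmatrix},\qquad\vartheta_i=N(\omega_i-\bar\omega).$$
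By the Schur determinant formula, its divergence $\mathrm{KL}_i$ from the case $\Delta=0$ satisfies
$$2\,\mathrm{KL}_i=\vartheta_i\|\Delta\|_F^2-\log\det(I+\alpha_i\Delta\Delta'),$$
where
$$\alpha_i=\vartheta_i-\frac{\vartheta_i^2}{1+N\omega_i}=\vartheta_i\,\frac{1+N\bar\omega}{1+N\omega_i}.$$
We have $|\alpha_i|\le\min(8N,3|\vartheta_i|)$, so $|\alpha_i|\|\Delta\|^2\le1/2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$2\,\mathrm{KL}_i\le\Big(\frac{\vartheta_i^2}{1+N\omega_i}+9\vartheta_i^2\|\Delta\|^2\Big)\|\Delta\|_F^2\le2N(\omega_i-\bar\omega)^2\|\Delta\|_F^2 .$$
Sum over $i$ and apply Lemma 6(ii):
$$\mathrm{KL}(P_\Delta,P_0)\le4\rho^2\,\mathbb E\|Q-I\|_F^2\,N\|\Delta\|_F^2\le\frac{96\rho^2b^2}{\nu}\,N\|\Delta\|_F^2 .$$
By (12), $K\le N$ and Lemma 5, the loss is at least (11) with probability at least $2/5$ under some $P_\Delta$. Discarding prior mass at most $1/10$, we find a model in $\mathcal G$ under which this probability is at least $3/10$.

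The largest of the three lower bounds is at least $c\mathcal R_*$. The final assertion follows from Theorems 1 and 2. ∎

### B.5 Proof of Corollary 1

By Lemma 2, $\|U_\perp'\hat U\|_F^2=K\mathcal L=O_p(K/T+K/N^2)=o_p(1)$. Hence $H$ exists and $\|H\|^2\le2$ with probability tending to one. The identity $UH-\hat U=(I-\hat U\hat U')UH$ gives the first claim.

Next, $\hat f_t-H^{-1}f_t=\sqrt{K/N}\,\hat U'\epsilon_t$. The average factor error therefore equals
$$\frac{\|E\hat U\|_F^2}{NT}\le\frac2{NT}\big(\|EU\|_F^2+\|E\|^2K\mathcal L\big).$$
We have $\mathbb E\|EU\|_F^2\lesssim TK$. Independent sub-Gaussian rows give $\|E\|^2=O_p(N+T)$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Substitution completes the proof. ∎

### B.6 Proof of Theorem 4

The proofs of Theorem 1 and Lemma 2 use independence in three places.

*Variances of averages.* For square-integrable $\phi$, stationarity gives
$$\operatorname{var}\Big(\frac1m\sum_{t\le m}\phi(w_t)\Big)\le\frac{1+2M}m\operatorname{var}\phi(w_0).$$
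So all variance bounds persist up to a constant.

*Lower bounds on sample second moments.* Split the relevant dates into their $\ell$ residue classes modulo $\ell$. Each class has $m\ge T/(10\ell)$ dates, and its law is within total variation $m\beta(\ell)$ of an i.i.d. law. The dimension, $p$ or $K$, is at most $c_0T/\ell\le10c_0m$, so Lemma 1(i) applies to each class. The full sample matrix is a convex combination of the class matrices. The total failure probability is at most $T\beta(\ell)+2\ell e^{-c_0T/(10\ell)}\le3/T$, and a bound of order $1/T$ is all that was used.

*Independence of the blocks.* The joint law of the three blocks is within total variation $2\beta(\ell)$ of the product of their marginals. Passing to that product changes the left side of (6) by at most $2T^{-2}$.

With these replacements, both proofs apply unchanged. ∎

## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma 2

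We bound the PCA error by the curvature argument of Vu and Lei (2013). Let $\hat\Sigma_g=T^{-1}\sum_tg_tg_t'$ and $\Sigma_\epsilon=\mathbb E\epsilon_t\epsilon_t'$, so that $\|\Sigma_\epsilon\|\le\sqrt M$. Write
$$Y'Y/T=NU\hat\Sigma_gU'+\Sigma_\epsilon+\Upsilon .$$
The entries of $T^{-1}\sum_tg_t\epsilon_t'$ and of $E'E/T-\Sigma_\epsilon$ are centered, with variance at most $M/T$. Hence $\mathbb E\|\Upsilon\|_F^2\lesssim N^2K/T$.

Put $\Gamma=\hat U_0\hat U_0'-UU'$. It has rank at most $2K$, and $-U'\Gamma U$ is positive semidefinite with trace $\|\Gamma\|_F^2/2$. If $\hat\Sigma_g\succeq I/2$, the optimality of $\hat U_0$ gives
$$0\le\operatorname{tr}(\Gamma Y'Y/T)\le-\tfrac N4\|\Gamma\|_F^2+\big(\sqrt{2KM}+\|\Upsilon\|_F\big)\|\Gamma\|_F .$$
Let $\delta=16\sqrt M/N$ and $d_j=d(\hat U_j,U)$. Then $d_0\le\delta/4+\zeta$, where
$$\zeta=\frac{4\|\Upsilon\|_F}{N\sqrt{2K}}+\mathbf 1\{\hat\Sigma_g\not\succeq I/2\}.$$
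By Lemma 1(i), $\mathbb E\zeta^2\lesssim1/T$.

The output always satisfies $d(\hat U,U)\le d_0+\delta\le2\delta+\zeta$. We claim that also $d(\hat U,U)\le d_1+2\zeta$. This is clear if $\hat U_1$ is returned. Suppose $\hat U_0$ is returned, so that $d_0+d_1>\delta$. If $d_0\le\delta/2$, then $d_0\le d_1$. If $d_0>\delta/2$, then $\zeta>\delta/4$ and $d_0\le2\zeta$. Thus $d(\hat U,U)\le(d_1\wedge2\delta)+2\zeta$, which proves the lemma. ∎

### C.2 Proof of Lemma 3

If some $\xi_i>1/8$, the right side is at least $N^{-2}/64$, and there is nothing to prove. Otherwise, write $S$ in blocks $S_{ij}$ relative to $(U,U_\perp)$. Then $S_{11}\succeq J/2$. By interlacing, the diagonal matrix $L$ of the $K$ leading eigenvalues satisfies $L\succeq sI/2$.

Put $V_1=U'\hat U_1$ and $V_2=U_\perp'\hat U_1$. The eigenvector equations are $S_{11}V_1+S_{12}V_2=V_1L$ and $S_{21}V_1+S_{22}V_2=V_2L$. They give
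$$V_2=S_{21}S_{11}^{-1}V_1+(S_{22}-S_{21}S_{11}^{-1}S_{12})V_2L^{-1}.$$
Since $\|J^{1/2}S_{11}^{-1}J^{1/2}\|\le2$, we have $\|S_{21}S_{11}^{-1}\|_F\le2\xi_2$. The matrix in parentheses has norm at most $s(\xi_3+2\xi_2^2)\le s/4$. Therefore $\|V_2\|_F\le2\xi_2+\|V_2\|_F/2$, and $d^2(\hat U_1,U)\le16\xi_2^2/K$. ∎

### C.3 Proof of Lemma 4

If $T-p\ge T/\kappa$, then $\operatorname{tr}R\ge T-p\ge D/2$. Otherwise $F\le2T/\kappa$, so $\mu\ge\kappa D^2/(2T)$.

Write $X=\Xi\Sigma^{1/2}$ with $\Xi$ standard Gaussian, so that $XX'\preceq\kappa\,\Xi\Xi'$. Embed $\Xi$ in a square standard Gaussian matrix of size $m=\max(T,p)$. This does not decrease its $j$-th largest singular value for any $j$.

Take $l=m-T+\lceil D/2\rceil$. Since $1\le D\le2T$, we have $D/2\le l\le\min(2D,m)$. By Lemma 1(ii), with probability at least $1-e^{-cD}$, the smallest $\lceil D/2\rceil$ eigenvalues of $XX'$ are at most $C\kappa D^2/T\le2C\mu$. Each contributes at least $1/(1+2C)$ to $\operatorname{tr}R$. ∎

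### C.4 Proof of Lemma 5

Let $k=K(N-K)\ge NK/2$. A random $(N-K)\times K$ sign matrix has expected norm $O(\sqrt N)$, so at least half of all sign matrices have norm at most $C\sqrt N$. Among these, choose a maximal family that contains some pair $\pm\Delta$ and has mutual Hamming distances above $k/4$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of all sign matrices. The size $m$ of the family therefore satisfies $m\ge\max(2,e^{k/8}/2)$, so $\log m\ge k/16\ge NK/32$.

Multiply the family by $\delta/(C\sqrt N)$, where $\delta^2=\delta_0^2\wedge(3200\,\mathcal I)^{-1}$, and add the zero matrix. All members have norm at most $\delta$. Their squared Frobenius distances are at least $cK\delta^2$, and their divergences from $P_0$ are at most $\mathcal INK\delta^2\le(\log m)/100$. Finally,
$$\Delta-\tilde\Delta=(-\tilde\Delta,\ I)\,(U_\Delta U_\Delta'-U_{\tilde\Delta}U_{\tilde\Delta}')\,L_\Delta ,$$
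which gives $d^2(U_\Delta,U_{\tilde\Delta})\ge\|\Delta-\tilde\Delta\|_F^2/(8K)\gtrsim\delta^2$. Apply Lemma 1(iii). ∎

### C.5 Proof of Lemma 6

**Part 1: concentration of the prior.** The prior is a reweighted Gaussian law. By the Wishart eigenvalue formula, the unordered eigenvalues $s_1,\dots,s_K$ of $V'V$ have density
$$\pi(s)\propto\prod_{i<j}|s_i-s_j|\prod_is_i^{(p-K-1)/2}(1+as_i)^{-T/2}e^{-\nu s_i/2}.$$
Define $\mathcal J=\sum_i\{(s_i-1)^2+(s_i^{-1}-1)^2\}$, $\varphi(s)=s-s^{-2}$, and
$$\chi(s)=\nu s+\frac{Tas}{1+as}-p=(s-1)\Big\{\nu+\frac{Ta}{(1+a)(1+as)}\Big\}.$$
Since $p\ge\nu\ge1000K^2$, the expectation of $\mathcal J$ is finite, and $s_i\varphi(s_i)\pi(s)$ vanishes as $s_i\to0$ or $s_i\to\infty$. The density is locally Lipschitz. Hence $\sum_i\int\partial_i\{2s_i\varphi(s_i)\pi(s)\}\,ds=0$. Expanding, and using $2s_i/(s_i-s_j)=1+(s_i+s_j)/(s_i-s_j)$, we get
$$\begin{aligned}\mathbb E\sum_i\chi(s_i)\varphi(s_i)&=\mathbb E\Big[\sum_i2s_i\varphi'(s_i)+\sum_{i<j}(s_i+s_j)\frac{\varphi(s_i)-\varphi(s_j)}{s_i-s_j}\Big]\\&=\mathbb E\sum_{i\le j}\{s_i+s_j+(s_i^{-1}+s_j^{-1})^2\}.\end{aligned}$$
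Because $(s-1)\varphi(s)=(s-1)^2(1+s^{-1}+s^{-2})$, the left side is at least $\nu\,\mathbb E\mathcal J$. The right side is at most
$$(K+1)\,\mathbb E\sum_i(s_i+2s_i^{-2})\le(K+1)(6K+4\,\mathbb E\mathcal J).$$
Since $\nu\ge8(K+1)$,
$$\mathbb E\mathcal J\le12K(K+1)/\nu\le0.024.\tag{13}$$
Markov's inequality gives $\mathbb P(\|V'V-I\|>1/2)\le1/10$.

Given $V$, the rows of $Z$ are independent $\mathcal N(0,\Phi)$, with $\Phi=(1+a)V'V(I+aV'V)^{-1}$. The eigenvalues of $\Phi-I$ are $(s_i-1)/(1+as_i)$, which proves (i). Since $1+as\ge(1+a)(s\wedge1)$, we also have
$$\|\Phi-I\|_F^2\le\mathcal J/(1+a)^2.\tag{14}$$

**Part 2: the posterior.** The likelihood contains the factor $\det(I+aVV')^{T/2}$, which cancels the determinant in the prior. Given $X$, the columns of $V$ are therefore independent $\mathcal N(0,(aX'X+\nu I)^{-1})$. So the columns of $Z$ are independent $\mathcal N(0,Q)$, with
$$Q=(1+a)X(aX'X+\nu I)^{-1}X' .$$

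Compute $\mathbb E\|Z\|_F^2$ and $\mathbb E\|Z'Z\|_F^2$ twice, conditioning once on $X$ and once on $V$. The Wishart moment formulas give $K\,\mathbb E\operatorname{tr}Q=T\,\mathbb E\operatorname{tr}\Phi$ and
$$K(K+1)\,\mathbb E\|Q\|_F^2+K\,\mathbb E(\operatorname{tr}Q)^2=T(T+1)\,\mathbb E\|\Phi\|_F^2+T\,\mathbb E(\operatorname{tr}\Phi)^2 .$$
The second identity remains true with $Q-I$ and $\Phi-I$ in place of $Q$ and $\Phi$. Indeed, on expanding around $I$, both constant terms equal $KT(K+T+1)$, and the linear terms agree by the first identity.

Since $\{\operatorname{tr}(\Phi-I)\}^2\le K\|\Phi-I\|_F^2$, we conclude from (13) and (14) that
$$\mathbb E\|Q-I\|_F^2\le\frac{T(T+K+1)}{K(K+1)}\,\mathbb E\|\Phi-I\|_F^2\le\frac{24T^2}{(1+a)^2\nu}.\qquad∎$$
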